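\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\avg}{avg}

\title{Sharp Error Propagation in the Dual Variational Neural Network\\ for the Three-Dimensional $p$-Laplace Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual variational neural network computes the flux of a three-dimensional $p$-Laplace problem in two stages. A residual of size $\epsilon$ left by the first stage enters the second as a perturbation of the source. We determine the power of $\epsilon$ that governs the resulting flux error, both quantities being measured in $L^q$ with $q=p/(p-1)$. For $p>2$ and an exact flux in $W^{1,q}$, the exponent is $(q+2)/(6-q)$, which exceeds the exponent $q/2$ given by monotonicity. For $p<2$, it is the classical exponent $2/q$. Neither can be increased, even if the second stage is solved exactly. For $p>4/3$, $p\ne2$, we show this on every bounded $C^{1,1}$ domain, with a bounded source and zero boundary data. For all $p<2$, we show it on domains with a flat supporting face, with zero source and continuous boundary data. The proofs use a weak-type gradient inequality, a space-filling labyrinth, a thin dead core, and a $p$-harmonic function built from a quasiconformal map.
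\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^3$ be a bounded $C^{1,1}$ domain, let $1<p<\infty$ and $q=\frac p{p-1}$, and fix $g\in W^{\frac1q,p}(\partial\Omega)$. For $f\in L^q(\Omega)$, we write $u[f]$ for the weak solution of
\begin{equation}\label{problem}
-\nabla\cdot(|\nabla u|^{p-2}\nabla u)=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
and $\bs[f]=-|\nabla u[f]|^{p-2}\nabla u[f]$ for its flux. In several respects the flux behaves like the solution of a linear problem. It obeys pointwise bounds by linear Riesz potentials \cite{KM}, and for $g=0$ its $W^{1,2}$ norm is comparable to the $L^2$ norm of $f$ \cite{CM}. These results concern one solution, whereas error analysis requires the comparison of two.

This need is explicit in the dual variational neural network (DVNN) of Hu, Li, Wang, Xu and Zhou \cite{HLWXZ}. The method trains a network $\phi$ to solve $\Delta\phi=f$, and then trains a network $\bp$ to minimize the dual energy of $\nabla\phi+\nabla\times\bp$. A curl cannot correct a divergence, so the second stage aims at $\bs[\Delta\phi]$ instead of $\bs[f]$. In the error bound of \cite[Theorem 3.5]{HLWXZ}, the first-stage error carries the exponent $\frac q4$ if $q<2$ and $\frac2{q^2}$ if $q\ge2$. An intermediate estimate there has the exponent $\min\{\frac12,\frac1q\}$ for an exact second stage.

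The quasi-norm technique of Barrett and Liu \cite{BL} gives the better exponent $\beta=\min\{\frac q2,\frac2q\}$ for the map $f\mapsto\bs[f]$; see \eqref{classical}. This is also the exponent known for metric projections onto closed subspaces of $L^q$ \cite{Bj}, and it is the best one that we know for \eqref{problem}. Recent error estimates for the $p$-Laplacian likewise rest on monotonicity \cite{CKK} or convex duality \cite{GO}.

In this work, we show that the optimal exponent is
\begin{equation}\label{alpha}
\alpha=\frac{q+2}{6-q}\quad\text{if }1<q<2,\qquad\qquad \alpha=\frac2q\quad\text{if }q\ge2,
\end{equation}
in the following sense.
\begin{itemize}
\item[(i)] A small perturbation $h$ of the source changes the flux by at most $c\|h\|_{L^q(\Omega)}^\alpha$ in $L^q(\Omega)$ (Theorem \ref{thm:upper}). The new case is $q<2$. There we assume $\bs[f]\in W^{1,q}(\Omega)$, which holds for instance if $g=0$ and $f\in L^2(\Omega)$.
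\item[(ii)] For $1<q<4$, $q\ne2$, the modulus $t^\alpha$ cannot be replaced by any $o(t^\alpha)$. This holds on every $\Omega$, with $g=0$, a Lipschitz flux and perturbations that are small in $L^\infty$ (Theorem \ref{thm:lower}).
\item[(iii)] For every $q>2$ and every $\Omega$ with a flat supporting face, there is a continuous $g$ such that replacing $f=0$ by $f=\epsilon$ changes the flux by $\epsilon^{2/q}$, up to logarithmic factors (Theorem \ref{thm:boundary}).
\end{itemize}
In particular, the flux depends on the source in a Lipschitz way for all domains and data only if $p=2$. Table \ref{tab} compares the exponents, including the two extreme cases computed in \cite{HLWXZ}.

\begin{table}[ht]
\centering
\caption{Exponents of the first-stage error. The last two rows refer to an exact second stage, and the last row assumes a flux in $W^{1,q}(\Omega)$ when $q<2$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
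\toprule
 & $1<q<2$ & $q>2$ & $p=500$ & $p=1.1$\\
\midrule
\cite[Theorem 3.5]{HLWXZ} & $q/4$ & $2/q^2$ & 0.251 & 0.017\\
monotonicity & $q/2$ & $2/q$ & 0.501 & 0.182\\
optimal & $(q+2)/(6-q)$ & $2/q$ & 0.601 & 0.182\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:transform} reduces the question to an equation for the difference of two fluxes. Section \ref{sec:upper} proves the upper bound, and Section \ref{sec:lower} gives the examples and their consequence for the DVNN. Section \ref{sec:conclusion} concludes, and the appendix contains the longest construction. We write $\|\cdot\|_r$ for the $L^r(\Omega)$ norm, $(\cdot,\cdot)$ for the $L^2(\Omega)$ pairing and $\avg_E$ for the mean over $E$. The letter $c$ stands for positive constants that may vary, $a\lesssim b$ means $a\le cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$.

\section{Problem transformation}\label{sec:transform}
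Let $A_r(\xi)=|\xi|^{r-2}\xi$, so that $A_q$ is the inverse of $A_p$, and let
\[
N(\xi,\eta)=(|\xi|+|\eta|)^{q-2}|\eta|^2,\qquad N(0,0)=0.
\]
We use the standard vector inequalities \cite{BL}, whose constants depend only on $q$:
\begin{equation}\label{vector}
|A_q(\xi+\eta)-A_q(\xi)|\simeq(|\xi|+|\eta|)^{q-2}|\eta|,\qquad (A_q(\xi+\eta)-A_q(\xi))\cdot\eta\simeq N(\xi,\eta).
\end{equation}
The definition of $N$ gives
\begin{equation}\label{homog}
t^{\max\{2,q\}}N(\xi,\eta)\le N(\xi,t\eta)\le t^{\min\{2,q\}}N(\xi,\eta),\qquad 0\le t\le1.
\end{equation}
For fields $\bs,\bt\in L^q(\Omega)$ we also have, using H\"older's inequality when $q<2$,
\begin{equation}\label{coercive}
\|\bt\|_q^q\le\int_\Omega N(\bs,\bt)\quad(q\ge2),\qquad \|\bt\|_q^2\le(\|\bs\|_q+\|\bt\|_q)^{2-q}\int_\Omega N(\bs,\bt)\quad(q<2).
\end{equation}

\subsection{The two stages}
Let $\phi^*\in W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega)$ solve $\Delta\phi^*=f$; it satisfies $\|\phi^*\|_{W^{2,q}(\Omega)}\le c\|f\|_q$ \cite[Theorem 9.15 and Lemma 9.17]{GT}. The first stage of the DVNN approximates $\phi^*$ by minimizing a Monte Carlo version $\widehat L_{\rm p}$ of
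\[
L_{\rm p}(\phi)=\|\Delta\phi-f\|_q+\lambda\|\phi\|_{W^{1,q}(\partial\Omega)},\qquad\lambda>0.
\]
The second stage approximately minimizes the dual energy
\[
\mathcal J(\bs)=\tfrac1q\|\bs\|_q^q+\langle\bs\cdot\boldsymbol n,g\rangle
\]
over $\nabla\phi+\boldsymbol V_q$. Here $\boldsymbol V_q$ is the space of divergence-free fields in $L^q(\Omega)$, and the bracket pairs the normal trace with $g$.

\begin{lemma}\label{lem:stage2}
Let $\phi\in W^{2,q}(\Omega)$ and $\bar\bs=\bs[\Delta\phi]$. Then
\[
\mathcal J(\bar\bs+\bt)-\mathcal J(\bar\bs)\simeq\int_\Omega N(\bar\bs,\bt),\qquad\forall\bt\in\boldsymbol V_q.
\]
In particular, $\bar\bs$ is the unique minimizer of $\mathcal J$ over $\nabla\phi+\boldsymbol V_q$.
\end{lemma}
\begin{proof}
Green's formula gives $\langle\bt\cdot\boldsymbol n,g\rangle=(\bt,\nabla u[\Delta\phi])=-(\bt,A_q(\bar\bs))$. The left-hand side therefore equals $\int_0^1(A_q(\bar\bs+t\bt)-A_q(\bar\bs),\bt)\dd t$, and we apply \eqref{vector} and \eqref{homog}. The last assertion follows since $\bar\bs-\nabla\phi\in\boldsymbol V_q$.
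\end{proof}

For $\bp\in W^{1,q}(\Omega)$, we measure the accuracy of the second stage by its energy gap
\[
\mathcal G(\phi,\bp)=\mathcal J(\nabla\phi+\nabla\times\bp)-\mathcal J(\bs[\Delta\phi])\ge0.
\]

\subsection{The error equation}
For $f,h\in L^q(\Omega)$, we use the following notation in the rest of the paper:
\[
\bs=\bs[f],\qquad \bd=\bs[f]-\bs[f+h],\qquad v=u[f+h]-u[f],\qquad w=(|\bs|+|\bd|)^{2-q}.
\]
Then $v\in W_0^{1,p}(\Omega)$ and
\begin{equation}\label{erroreq}
(\bd,\nabla\varphi)=(h,\varphi),\qquad\forall\varphi\in W^{1,p}_0(\Omega).
\end{equation}
Since $\nabla v=A_q(\bd-\bs)-A_q(-\bs)$, the inequalities \eqref{vector} yield
\begin{equation}\label{ohm}
|\bd|\simeq w|\nabla v|,\qquad \bd\cdot\nabla v\simeq w|\nabla v|^2\simeq N(\bs,\bd),
\end{equation}
where all terms are read as zero at points with $\bs=\bd=0$.

\begin{lemma}\label{lem:energy}
If $\bd_0\in L^q(\Omega)$ and $-\nabla\cdot\bd_0=h$, then $\int_\Omega N(\bs,\bd)\le c(q)\int_\Omega N(\bs,\bd_0)$.
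\end{lemma}
\begin{proof}
By \eqref{erroreq} and \eqref{ohm},
\[
\int_\Omega N(\bs,\bd)\lesssim(\bd,\nabla v)=(\bd_0,\nabla v)\lesssim\int_\Omega(|\bs|+|\bd|)^{q-2}|\bd||\bd_0|.
\]
Let $0<t<1$. Where $|\bd_0|\le t|\bd|$, the last integrand is at most $tN(\bs,\bd)$. Elsewhere it is at most $tN(\bs,\bd_0/t)$, because $s\mapsto(|\bs|+s)^{q-2}s$ is increasing. We choose $t$ small and use \eqref{homog}.
\end{proof}

Solving a Poisson problem provides an admissible $\bd_0$ with $\|\bd_0\|_q\le c\|h\|_q$. Hence
\begin{equation}\label{energy}
\int_\Omega N(\bs,\bd)\le c\begin{cases}\|h\|_q^q,&1<q<2,\\ (\|\bs\|_q+\|h\|_q)^{q-2}\|h\|_q^2,&q\ge2.\end{cases}
\end{equation}
Together with \eqref{coercive}, this gives the classical estimate
\begin{equation}\label{classical}
\|\bd\|_q\le c\big(\|h\|_q+\|\bs\|_q^{1-\beta}\|h\|_q^\beta\big),\qquad\beta=\min\{\tfrac q2,\tfrac2q\}.
\end{equation}

\section{Stability analysis}\label{sec:upper}
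To improve \eqref{classical}, we use the fact that \eqref{erroreq} also controls the energy between any two level sets of $v$. Information of this kind underlies the gradient estimates of Talenti \cite{Ta} and of Boccardo and Gallou\"et \cite{BG}. Here the weight $w$ may degenerate, and we need a version that is localized to the set where $|\bs|$ is large.

\begin{lemma}\label{lem:weak}
Let $1<q<2$, $v\in W^{1,2}(\Omega)$, and $\chi\in W^{1,q}(\Omega)$ with $0\le\chi\le1$. Suppose that, for some $\kappa>0$,
\begin{equation}\label{strip}
\int_{\{\chi>0,\ a<v<b\}}|\nabla v|^2\le\kappa(b-a),\qquad\forall a<b.
\end{equation}
Then, with $c=c(q,\Omega)$,
\[
\big|\{\chi=1,\ |\nabla v|>\kappa r^{-2}\}\big|\le c\,r^q\|\chi\|_{W^{1,q}(\Omega)}^q,\qquad\forall r>0.
\]
\end{lemma}
\begin{proof}
Define two finite measures on $\mathbb R$ by
\[
\mu(I)=\int_{\{v\in I\}}\chi^6,\qquad\nu(I)=\int_{\{v\in I\}}(|\nabla\chi|+\chi)^q,
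\]
and let $P=\nu(\mathbb R)$. Let $Y$ be the set of $t$ at which $m(t)=\lim_{\tau\to0}\mu([t-\tau,t+\tau])/(2\tau)$ exists and is finite. Its complement is Lebesgue null, and $m\dd t$ is the absolutely continuous part of $\mu$.

\smallskip\noindent{\it Step 1.} An inequality for intervals. Let $I=[a,b]$ with $a,b\in Y$, and let $I_\tau=[a-\tau,b+\tau]$. Let $\Theta$ be the continuous function that equals $1$ on $I$, vanishes outside $I_\tau$, and is affine in between. The embedding $W^{1,1}(\Omega)\subset L^{3/2}(\Omega)$, applied to $\chi^4\Theta(v)$, gives
\[
\mu(I)^{\frac23}\lesssim\int_{\{v\in I_\tau\}}\chi^3(|\nabla\chi|+\chi)+\int_\Omega\chi^4|\nabla\Theta(v)|.
\]
Since $3p\ge6$, the first integral is at most $\nu(I_\tau)^{1/q}\mu(I_\tau)^{1/p}$. By \eqref{strip} and the Cauchy--Schwarz inequality, the second is at most $(\kappa/\tau)^{1/2}\big(\mu([a-\tau,a])^{1/2}+\mu([b,b+\tau])^{1/2}\big)$. Letting $\tau\to0$, we obtain
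\begin{equation}\label{interval}
\mu(I)^{\frac23}\le c_1\Big(\nu(I)^{\frac1q}\mu(I)^{\frac1p}+\sqrt{\kappa m(a)}+\sqrt{\kappa m(b)}\Big).
\end{equation}
Note that $q(\frac23-\frac1p)=1-\frac q3$. The same argument with $\Theta\equiv1$ thus gives $\mu(\mathbb R)^{1-q/3}\lesssim P$.

\smallskip\noindent{\it Step 2.} For $R>0$, let $Y_R=\{t\in Y:\kappa m(t)\le R^4\}$. We claim that
\begin{equation}\label{MR}
M_R:=\int_{Y_R}m\dd t\lesssim R^qP.
\end{equation}
Put $V=(4c_1)^{3/2}R^3$. If $M_R<2V$, then $M_R\le(2V)^{q/3}\mu(\mathbb R)^{1-q/3}\lesssim R^qP$. Otherwise there are $n=\lfloor M_R/(2V)\rfloor\ge M_R/(4V)$ disjoint open intervals, each of mass at least $2V$ for the measure $1_{Y_R}m\dd t$. Each of them contains a compact interval $I$ with endpoints in $Y_R$ and $\mu(I)\ge V$. For such $I$, the last two terms in \eqref{interval} contribute at most $2c_1R^2\le\frac12\mu(I)^{2/3}$. Hence $\nu(I)\gtrsim\mu(I)^{1-q/3}\gtrsim R^{3-q}$. Summing over the intervals gives $P\gtrsim nR^{3-q}\gtrsim M_RR^{-q}$.

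\smallskip\noindent{\it Step 3.} Let $E=\{\chi=1,\ |\nabla v|>\kappa r^{-2}\}$. The measure $I\mapsto|E\cap\{v\in I\}|$ is dominated by $\mu$, and by \eqref{strip} it is also dominated by $r^4\kappa^{-1}\dd t$. It therefore has a density bounded by $\min\{m,r^4/\kappa\}$. On $Y\setminus Y_{2^jr}$ we have $r^4/\kappa\le2^{-4j}m$, so \eqref{MR} implies
\[
|E|\le M_r+\sum_{j\ge0}2^{-4j}M_{2^{j+1}r}\lesssim r^qP.\qedhere
\]
\end{proof}

We impose regularity on the exact flux only.
\begin{assumption}\label{ass}
If $1<q<2$, then $\bs[f]\in W^{1,q}(\Omega)$.
\end{assumption}
This is implied by \cite[Assumption 3.2(i)]{HLWXZ}. It also holds whenever $g=0$ and $f\in L^2(\Omega)$, since then $\bs[f]\in W^{1,2}(\Omega)$ by \cite[Theorem 2.4 and Remark 2.6]{CM}.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, and let $\alpha$ be given by \eqref{alpha}. Put $\mathcal X=W^{1,q}(\Omega)$ if $q<2$ and $\mathcal X=L^q(\Omega)$ if $q\ge2$. Then, with $c=c(q,\Omega)$,
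\[
\|\bs[f+h]-\bs[f]\|_q\le c\big(\|h\|_q+\|\bs[f]\|_{\mathcal X}^{1-\alpha}\|h\|_q^\alpha\big),\qquad\forall h\in L^q(\Omega).
\]
\end{theorem}
\begin{proof}
For $q\ge2$ this is \eqref{classical}. Let $q<2$, $\epsilon=\|h\|_q>0$ and $G=\{|\bd|<|\bs|\}$. Outside $G$ we have $|\bd|^q\lesssim N(\bs,\bd)$, so $\|\bd\|_{L^q(\Omega\setminus G)}\lesssim\epsilon$ by \eqref{energy}. On $G$, define
\[
\Gamma=|\bs|\,(|\bd|/\epsilon)^{1/2}.
\]

\noindent{\it Step 1.} A weak-type bound on $\Gamma$. For $a<b$, let $T(t)=\min\{\max\{t,a\},b\}$. Testing \eqref{erroreq} with $T(v)-T(0)$ and using \eqref{ohm}, we get
\[
\int_{\{a<v<b\}}w|\nabla v|^2\lesssim(b-a)\|h\|_1\lesssim(b-a)\epsilon.
\]
For $S\in2^{\mathbb Z}$, let $\chi_S=\min\{1,(2|\bs|/S-1)_+\}$. Where $\chi_S>0$ we have $w\ge(S/2)^{2-q}$. Thus \eqref{strip} holds for $\chi_S$ with $\kappa=c\,\epsilon S^{q-2}$.

Let $\Lambda>0$. At a point of $G$ with $S\le|\bs|<2S$ and $\Gamma>\Lambda$, we have $\chi_S=1$ and
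\[
|\nabla v|\gtrsim S^{q-2}|\bd|\gtrsim\kappa\,(\Lambda/S)^2.
\]
We apply Lemma \ref{lem:weak} with $r=cS/\Lambda$ and sum over $S$:
\[
|G\cap\{\Gamma>\Lambda\}|\lesssim\Lambda^{-q}\sum_SS^q\|\chi_S\|^q_{W^{1,q}(\Omega)}\lesssim\Lambda^{-q}\|\bs\|_{\mathcal X}^q.
\]
The last inequality holds because $S|\nabla\chi_S|\le2|\nabla\bs|1_{\{S/2<|\bs|<S\}}$ and $\sum_SS^q\chi_S^q\lesssim|\bs|^q$. Since $\Omega$ has finite measure, integrating the distribution function gives
\begin{equation}\label{Gamma}
\int_G\Gamma^{2q/3}\lesssim\|\bs\|_{\mathcal X}^{2q/3}.
\end{equation}

\noindent{\it Step 2.} Combination with the energy bound. On $G$ there holds
\[
|\bd|^{\frac{6-q}2}=\epsilon^{\frac{2-q}2}\,|\bs|^{q-2}|\bd|^2\,\Gamma^{2-q}\lesssim\epsilon^{\frac{2-q}2}N(\bs,\bd)\,\Gamma^{2-q}.
\]
We raise this to the power $\gamma=\frac{2q}{6-q}<1$ and note that $\frac{(2-q)\gamma}{1-\gamma}=\frac{2q}3$. H\"older's inequality, \eqref{energy} and \eqref{Gamma} yield
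\[
\int_G|\bd|^q\lesssim\epsilon^{\frac{(2-q)\gamma}2}\Big(\int_\Omega N(\bs,\bd)\Big)^\gamma\Big(\int_G\Gamma^{2q/3}\Big)^{1-\gamma}\lesssim\Big(\epsilon^{\frac{q+2}2}\|\bs\|_{\mathcal X}^{2-q}\Big)^\gamma=\big(\epsilon^\alpha\|\bs\|_{\mathcal X}^{1-\alpha}\big)^q.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
Let Assumption \ref{ass} hold. Let $\phi\in W^{2,q}(\Omega)$ and $\bp\in W^{1,q}(\Omega)$ satisfy $L_{\rm p}(\phi)\le1$ and $\mathcal G(\phi,\bp)\le1$. Then, with $c=c(q,f,g,\Omega)$,
\begin{equation}\label{dvnn}
\|\bs[f]-\nabla\phi-\nabla\times\bp\|_q\le c\Big(L_{\rm p}(\phi)^\alpha+\mathcal G(\phi,\bp)^{1/\max\{2,q\}}\Big).
\end{equation}
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper} with $h=\Delta\phi-f$ bounds $\bs[f]-\bs[\Delta\phi]$ by the first term. In particular, $\|\bs[\Delta\phi]\|_q\le c$. Lemma \ref{lem:stage2} and \eqref{coercive} then bound $\bs[\Delta\phi]-\nabla\phi-\nabla\times\bp$ by the second term.
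\end{proof}

If $\phi$ minimizes $\widehat L_{\rm p}$ over a network class $\mathcal N$, then by the proof of \cite[Lemma 3.1]{HLWXZ},
\[
L_{\rm p}(\phi)\lesssim\inf_{\tilde\phi\in\mathcal N}\|\tilde\phi-\phi^*\|_{W^{2,q}(\Omega)}+\sup_{\tilde\phi\in\mathcal N}|L_{\rm p}(\tilde\phi)-\widehat L_{\rm p}(\tilde\phi)|.
\]
So both errors of the first stage enter \eqref{dvnn} with the exponent $\alpha$. Note that $\mathcal G$ compares the second stage with its own minimizer, whereas the second-stage approximation error in \cite{HLWXZ} refers to the unperturbed problem.

\section{Examples and discussions}\label{sec:lower}
The relations \eqref{erroreq} and \eqref{ohm} describe a current $\bd$ in a medium of conductivity $w$. For weak currents, the zero set of $\bs$ insulates if $q<2$ and conducts very well if $q>2$. This suggests arranging the zero set so that the current has to follow a thin tube. As in the Thomson and Dirichlet principles, we verify this behavior with a test flow and a test potential.

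\subsection{Zero boundary data}
\begin{proposition}\label{prop:cell}
Let $1<q<4$, $q\ne2$. There are $c_0,C_0>0$, depending only on $q$, and arbitrarily small $\epsilon>0$ with the following property. For every ball $B$ of radius $R$, there are $U\in C^1_c(B)$ and a function $h$ supported in $B$, with
\[
\operatorname{Lip}(A_p(\nabla U))\le C_0\quad\text{and}\quad\|h\|_\infty\le\epsilon,
\]
such that whenever $B\subset\Omega$ and $\nabla u[f]=\nabla U$ in $B$, there holds
\[
\big(\avg_B|\bs[f+h]-\bs[f]|^q\big)^{1/q}\ge c_0R\,\epsilon^\alpha.
\]
\end{proposition}

The scaling $u\mapsto\lambda^qu(\cdot/\lambda)$ transforms $\bs$ into $\lambda\bs(\cdot/\lambda)$ and $f$ into $f(\cdot/\lambda)$. It leaves the statement invariant, so for each $\epsilon$ it suffices to treat one ball. The constants in both proofs depend only on $q$.

\begin{proof}[Proof for $1<q<2$]
{\it Step 1.} The labyrinth. Let $n\ge2$, $M=n^3-1$ and $B=B_{4n}(0)$. Enumerate $\{1,\dots,n\}^3$ as $z_0,\dots,z_M$ so that $|z_{k+1}-z_k|=1$ and $z_k$ has third coordinate $1+\lfloor k/n^2\rfloor$. For example, traverse each horizontal layer along the same serpentine, in alternating directions. Let $\gamma:[0,M]\to\mathbb R^3$ be the unit speed polygon with $\gamma(k)=z_k$, and let $\mathcal T_r$ be its closed $r$-neighborhood. Fix a mollifier $\varrho\ge0$ supported in $B_{1/20}(0)$, and set
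\[
U(x)=(\varrho*1_{\mathcal T_{3/20}})(x)\sum_{i=1}^3\sin(2\pi x_i).
\]
The first and second derivatives of $U$ are bounded independently of $n$. Since $p>2$, the field $A_p(\nabla U)$ is uniformly Lipschitz. Moreover, $\bs=0$ in $B\setminus\mathcal T_{1/5}$. Near each point of $\mathcal T_{1/20}$ the first factor of $U$ equals $1$, and one coordinate of the point is within $\frac1{20}$ of an integer. Hence $|\bs|\ge1$ on $\mathcal T_{1/20}$.

\smallskip\noindent{\it Step 2.} The test flow. With $\vartheta(s)=\min\{s,M-s\}/M$, define
\[
\bj(x)=\int_0^M\vartheta(s)\varrho(x-\gamma(s))\gamma'(s)\dd s,\qquad\text{so that}\qquad\nabla\cdot\bj=\int_0^M\vartheta'(s)\varrho(x-\gamma(s))\dd s.
\]
The length of $\gamma$ in any unit ball is bounded, so $|\bj|\lesssim1$ and $|\nabla\cdot\bj|\lesssim n^{-3}$. Let $h=-b\nabla\cdot\bj$, with $b>0$ to be chosen. Since $\bj$ is supported in $\mathcal T_{1/20}$, Lemma \ref{lem:energy} gives $\int_\Omega N(\bs,\bd)\lesssim b^2n^3$. In $B\setminus\mathcal T_{1/5}$ we have $N(\bs,\bd)=|\bd|^q$, and therefore
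\begin{equation}\label{leak}
\int_{B\setminus\mathcal T_{1/5}}|\bd|\lesssim n^{3/p}(b^2n^3)^{1/q}=b^{2/q}n^3.
\end{equation}

\noindent{\it Step 3.} The test potential. The enumeration by layers gives $|k-l|/n^2\le2|z_k-z_l|_\infty$. Consequently, the numbers
\[
Z_z=\max_{0\le k\le M}\big(kn^{-2}-2|z-z_k|_\infty\big)_+,\qquad z\in\mathbb Z^3,
\]
satisfy $Z_{z_k}=kn^{-2}$ and $|Z_z-Z_{z'}|\le2|z-z'|_\infty$. Let $\Pi(x)=\prod_{i=1}^3\min\{1,(\frac32-2|x_i|)_+\}$, whose integer translates form a partition of unity, and put
\[
Z(x)=\sum_{z\in\mathbb Z^3}Z_z\,\Pi(x-z).
\]
Then $Z$ has compact support in $B$ and $|\nabla Z|\lesssim1$. Within distance $\frac14$ of the edge $[z_k,z_{k+1}]$, only the two endpoints contribute to the sum. Thus $|\nabla Z|\le2n^{-2}$ on $\mathcal T_{1/5}$. For $|y|\le\frac1{20}$, the function $s\mapsto Z(\gamma(s)+y)$ is nondecreasing and equals $kn^{-2}$ at $s=k$. Hence
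\[
(\bj,\nabla Z)=\int\varrho(y)\int_0^M\vartheta(s)\frac{\mathrm d}{\mathrm ds}Z(\gamma(s)+y)\dd s\dd y\ge n^{-2}\sum_{k=0}^{M-1}\min_{[k,k+1]}\vartheta\gtrsim n.
\]

\noindent{\it Step 4.} The lower bound. By \eqref{erroreq} and \eqref{leak},
\[
bn\lesssim b(\bj,\nabla Z)=(\bd,\nabla Z)\lesssim n^{-2}\int_{\mathcal T_{1/5}}|\bd|+b^{2/q}n^3.
\]
Choose $b$ by $b^{2/q-1}=c_2n^{-2}$, with $c_2$ so small that the last term is absorbed on the left. Then $\avg_B|\bd|\gtrsim b$. Since $b\simeq n^{-2q/(2-q)}$ and $R=4n$, we arrive at
\[
\|h\|_\infty\le\epsilon:=cbn^{-3}\simeq n^{-\frac{6-q}{2-q}},\qquad R^{-1}\avg_B|\bd|\gtrsim n^{-\frac{q+2}{2-q}}\simeq\epsilon^\alpha.
\]
The assertion follows from Jensen's inequality, as $n$ is arbitrarily large.
\end{proof}

\begin{proof}[Proof for $2<q<4$]
{\it Step 1.} The dead core. Let $B=B_5(0)$, $x=(x',x_3)$ and $r=|x'|$. Let $d(x)$ be the distance to the segment $\{0\}\times[-1,1]$. For parameters $0<2\ell<\rho\le\frac12$, set
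\[
\varsigma(t)=\big(\min\{t-\ell,3-t\}\big)_+,\qquad U(x)=\int_{d(x)}^\infty\varsigma(t)^{q-1}\dd t.
\]
Then $\bs=\varsigma(d)\nabla d$ in $B$. This field is uniformly Lipschitz, because $\varsigma(d)\le d$ and $|\nabla^2d|\lesssim1/d$. In the cylinder $\mathcal C=\{r<1,\ |x_3|<1\}$ we have $|\bs|=(r-\ell)_+$.

\smallskip\noindent{\it Step 2.} The test flow. Fix $\vartheta\in C_c^\infty(-1,1)$ with $\int(\vartheta')^2=1$. Let $k_\rho=(\pi\rho^2)^{-1}1_{\{r<\rho\}}$, define $k_\ell$ likewise, and put
\[
\bj=\Big(\frac{\vartheta'(x_3)\,x'}{2\pi}\big(\max\{r,\rho\}^{-2}-\max\{r,\ell\}^{-2}\big),\ \vartheta(x_3)k_\ell\Big).
\]
Then $\nabla\cdot\bj=\vartheta'k_\rho$. The horizontal part of $\bj$ vanishes for $r>\rho$ and is bounded by $c/\max\{r,\ell\}$. Let $h=b\vartheta'k_\rho$, and choose $\ell$ by $b^{q-2}\ell^{2-2q}=\rho^{q-2}$, which is admissible for small $b>0$. By Lemma \ref{lem:energy},
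\[
\int_\Omega N(\bs,\bd)\lesssim b^2\int_{\mathcal C}|\bs|^{q-2}|\bj|^2+b^q\int_{\mathcal C}|\bj|^q\lesssim b^2\int_\ell^\rho r^{q-3}\dd r+b^q\ell^{2-2q}\lesssim b^2\rho^{q-2}.
\]

\noindent{\it Step 3.} The lower bound. Testing \eqref{erroreq} with $\vartheta'(x_3)\min\{1,2(1-r)_+\}$ gives $b\lesssim\int_{\mathcal C}|\bd|$. On the other hand, since $q<4$,
\[
\int_{\mathcal C\cap\{r>2\ell\}}|\bd|\le\Big(\int_\Omega N(\bs,\bd)\Big)^{\frac12}\Big(\int_{\mathcal C}(r/2)^{2-q}\Big)^{\frac12}\lesssim b\rho^{\frac{q-2}2}.
\]
We now fix $\rho=\rho(q)$ small enough to conclude that $\int_{\mathcal C\cap\{r\le2\ell\}}|\bd|\gtrsim b$. H\"older's inequality gives
\[
\int_B|\bd|^q\gtrsim b^q\ell^{2-2q}=\rho^{q-2}b^2.
\]
This is the assertion, with $\epsilon=\|h\|_\infty\simeq b$.
\end{proof}

Since the proposition is local, one source can realize it at infinitely many scales.

\begin{theorem}\label{thm:lower}
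Let $1<q<4$, $q\ne2$, and $g=0$. Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(t)=o(t^\alpha)$ as $t\to0$. Then there are $f\in L^\infty(\Omega)$ with $\bs[f]$ Lipschitz, numbers $\epsilon_j\to0$ and functions $h_j$ such that
\[
\|h_j\|_\infty\le\epsilon_j\qquad\text{and}\qquad\|\bs[f+h_j]-\bs[f]\|_q\ge j\,\omega(\epsilon_j).
\]
\end{theorem}
\begin{proof}
Take disjoint balls $B_j$, of radii $R_j$, in a compact subset of $\Omega$. Apply Proposition \ref{prop:cell} in $B_j$, with $\epsilon_j<1/j$ so small that $c_0R_j|B_j|^{1/q}\epsilon_j^\alpha\ge j\omega(\epsilon_j)$. This gives $U_j$ and $h_j$. The supports are disjoint and the Lipschitz bounds are uniform. Hence $u=\sum_jU_j$ and $A_p(\nabla u)=\sum_jA_p(\nabla U_j)$ are Lipschitz with compact support in $\Omega$. Then $f=-\nabla\cdot A_p(\nabla u)$ is bounded and $u=u[f]$, so the proposition applies in every $B_j$.
\end{proof}

\subsection{The whole singular range}
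The dead core argument needs $q<4$. To reach all $p<2$, we use the boundary data to force the current towards a line on $\partial\Omega$. We say that $\Omega$ has a \emph{flat supporting face} if, after a rigid motion, $\Omega\subset\{x_2>0\}$ and $\Omega$ contains a half-ball $B_r(0)\cap\{x_2>0\}$. The next theorem is proved in Appendix \ref{append}.

\begin{theorem}\label{thm:boundary}
Let $q>2$, and let $\Omega$ have a flat supporting face. There are $g\in W^{\frac1q,p}(\partial\Omega)\cap C(\partial\Omega)$ and $c>0$ such that the fluxes for the constant sources $0$ and $\epsilon$ satisfy
\[
c^{-1}\epsilon^{2/q}|\log\epsilon|^{-c}\le\|\bs[\epsilon]-\bs[0]\|_q\le c\,\epsilon^{2/q}
\]
for all sufficiently small $\epsilon>0$.
\end{theorem}

\subsection{Consequences for the DVNN}
\begin{corollary}\label{cor:lower}
Let $q\ne2$ and let $\partial\Omega$ be connected. If $q\ge4$, let $\Omega$ also have a flat supporting face. Then there are bounded data $f,g$ satisfying Assumption \ref{ass}, and $\tanh$ networks $\phi_j,\bp_j$, such that $e_j=\|\phi_j-\phi^*\|_{W^{2,q}(\Omega)}$ is positive and tends to zero, $\mathcal G(\phi_j,\bp_j)\le\exp(-1/e_j)$, and
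\[
e_j^{-\alpha'}\,\|\bs[f]-\nabla\phi_j-\nabla\times\bp_j\|_q\to\infty,\qquad\forall\alpha'>\alpha.
\]
\end{corollary}
\begin{proof}
We use Theorem \ref{thm:lower} with $\omega(t)=t^\alpha/|\log t|$ if $q<4$, and Theorem \ref{thm:boundary} otherwise. This gives $f,g$ and $h_j$ with $\|h_j\|_\infty\le\epsilon_j\to0$ and $\|\bs[f+h_j]-\bs[f]\|_q\ge\epsilon_j^{\alpha+o(1)}$. The Poisson solution with source $f+h_j$ is within $c\epsilon_j$ of $\phi^*$ in $W^{2,q}(\Omega)$.

Networks with the $\tanh$ activation approximate smooth functions in $C^2$ on compact sets \cite[Theorem 4.1]{Pi}, so they are dense in $W^{2,q}(\Omega)$ and $W^{1,q}(\Omega)$. By the continuity estimate \eqref{classical}, we can choose a network $\phi_j$ with $0<e_j\le c\epsilon_j$ and $\|\bs[\Delta\phi_j]-\bs[f]\|_q\ge\epsilon_j^{\alpha+o(1)}$. Since $\partial\Omega$ is connected, each field in $\boldsymbol V_q$ is the curl of a field in $W^{1,q}(\Omega)$ \cite[Lemma 4.1]{AS}. We can therefore choose a network $\bp_j$ for which $\nabla\phi_j+\nabla\times\bp_j$ is arbitrarily close to $\bs[\Delta\phi_j]$ in $L^q(\Omega)$. By Lemma \ref{lem:stage2}, the gap is then arbitrarily small as well.
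\end{proof}

Since $L_{\rm p}(\phi_j)\lesssim e_j$, the exponent $\alpha$ in \eqref{dvnn} cannot be raised, whatever positive power is placed on $\mathcal G$. This limits every bound that sees the first stage only through its loss or its $W^{2,q}$ error. It does not assert that training a prescribed architecture selects these particular networks.

\section{Conclusions}\label{sec:conclusion}
We have identified the optimal exponent with which the first-stage error of the DVNN enters the flux. It is $(q+2)/(6-q)$ for $p>2$ and fluxes in $W^{1,q}(\Omega)$, and $2/q$ for $p<2$ and general data. The loss is a property of the $p$-Laplace problem, and solving the second stage more accurately does not remove it. We have not determined the optimal exponent for $p\le\frac43$ with $g=0$, for smoother sources such as those in \cite[Assumption 3.2]{HLWXZ}, or for $p>2$ without Assumption \ref{ass}. In the last case it lies between $q/2$ and $(q+2)/(6-q)$.

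\appendix
\section{Proof of Theorem \ref{thm:boundary}}\label{append}
Here $1<p<2$. Write $z=x_1+ix_2$ and $D=\{|z|<1,\ x_2>0\}$. After scaling, there is $r_0\in(0,\frac12)$ with
\[
\{|z|<2r_0,\ x_2>0,\ |x_3|<2r_0\}\subset\Omega\subset D\times\mathbb R.
\]
We first construct a $p$-harmonic function whose gradient is bounded in a channel leading to $z=0$ and large on both sides of it. The construction adapts the classical representation of planar flows by quasiregular maps \cite{Be,BI}; see also \cite{BK} for the radial stretching.

Let $K=(p-1)^{-1/2}$. We use the following facts from \cite[Chapters 3 and 5]{AIM}. For each measurable $\mu$ with $|\mu|\le\frac{K-1}{K+1}$, the equation $X_{\bar z}=\mu X_z$ has a unique homeomorphic solution $X_\mu\in W^{1,2}_{\rm loc}(\mathbb C)$ that fixes $0$ and $1$. These maps form a compact family under locally uniform convergence, and $\mu_j\to\mu$ a.e.\ implies $X_{\mu_j}\to X_\mu$. They satisfy $|DX|^2\le K\det DX$ and the change of variables formula. Finally, for some $C_K\ge1$, both $X=X_\mu$ and its inverse satisfy
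\begin{equation}\label{qs}
\frac{|X(z')-X(z)|}{|X(z'')-X(z)|}\le C_K\max\{\rho^K,\rho^{1/K}\},\qquad\rho=\frac{|z'-z|}{|z''-z|}.
\end{equation}
If $\mu(\bar z)=\overline{\mu(z)}$, then by uniqueness $X_\mu$ commutes with conjugation, and so it preserves the upper half-plane. In that case we define on $D$ the coordinates
\[
\zeta=t+is=t_0+\log\big(i/X_\mu(z)\big),\qquad t_0=2+\log C_K.
\]
By \eqref{qs} and the change of variables formula, for every Borel function $\Psi\ge0$,
\begin{gather}
|s|<\tfrac\pi2,\qquad 2+K^{-1}\log\tfrac1{|z|}\le t\le c+K\log\tfrac1{|z|},\label{coord}\\
\int_D\Psi(t,s)|\nabla\zeta|^2\dd x_1\mathrm dx_2\lesssim\int_2^\infty\!\!\int_{-\pi/2}^{\pi/2}\Psi(t,s)\dd s\dd t.\label{change}
\end{gather}

\begin{lemma}\label{lem:pharm}
There are such a $\mu$ and a $p$-harmonic function $u=u_0(z)+x_3$ on $D\times\mathbb R$ satisfying
\[
1\le|\nabla u|\le c\,t^c,\qquad|\nabla u|\le c\ \text{ if }|s|\le\tfrac12,\qquad|\nabla u|^{p-2}\le c\,t^{-3}\ \text{ if }|s|\ge1.
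\]
\end{lemma}
\begin{proof}
{\it Step 1.} A holomorphic model. Let $L=\frac3{2-p}$ and $\Phi(\zeta)=\zeta^{-L}\cos(2L\zeta\log\zeta)$. For $t\ge2$ and $|s|<\frac\pi2$, we have $\operatorname{Im}(\zeta\log\zeta)=s\log|\zeta|+t\arctan(s/t)$, whose modulus lies between $|s|\log t$ and $|s|\log t+c$. Since $\sinh|\operatorname{Im}\xi|\le|\cos\xi|\le e^{|\operatorname{Im}\xi|}$, it follows that
\begin{equation}\label{Phi}
|\Phi|\lesssim t^{L(2|s|-1)},\qquad\text{and}\qquad|\Phi|\gtrsim t^L\ \text{ if }|s|\ge1.
\end{equation}

\noindent{\it Step 2.} A fixed point. Define $a(m)\in[K^{-1},1]$ and an increasing function $m(\rho)$, with $m(0)=0$, by
\[
a(m)^2=\frac{1+(p-1)m^2}{1+m^2},\qquad\log\rho=\int_1^{m(\rho)}a(m')\frac{\mathrm dm'}{m'}.
\]
Then $\rho\le m(\rho)\le\rho^K$ for $\rho\ge1$. The function $k(\rho)=\frac{1-a(m(\rho))}{1+a(m(\rho))}$ is continuous, vanishes at $0$, and takes values in $[0,\frac{K-1}{K+1}]$.

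Consider the closed convex set of $\mu\in L^2(D)$ with $|\mu|\le\frac{K-1}{K+1}$, extended by $\mu(\bar z)=\overline{\mu(z)}$ and by zero outside the unit disk. Map this set into itself by
\[
\mu\mapsto k(|F|)\,\bar F/F,\qquad F=\Phi\circ\zeta,
\]
with the value $0$ where $F=0$. The right-hand side is a bounded continuous function of $F$. By the convergence and compactness properties of $X_\mu$ and dominated convergence, the map is continuous and has precompact range. Schauder's theorem gives a fixed point. The corresponding $F$ is continuous, lies in $W^{1,2}_{\rm loc}(D)$, has isolated zeros, and satisfies $F_{\bar z}=k(|F|)(\bar F/F)F_z$.

\smallskip\noindent{\it Step 3.} The equation. With $m=m(|F|)$, define the continuous functions
\[
G_1=mF/|F|,\qquad G_2=(1+m^2)^{\frac{p-2}2}G_1.
\]
Away from the zeros of $F$, write locally $F=e^W$ with $W=\lambda+i\vartheta$, and let $Z=e^{-i\vartheta}W_z$. Then $e^{i\vartheta}W_{\bar z}=kZ$ and $e^{i\vartheta}(\bar W)_{\bar z}=\bar Z$. For any function of the form $G=e^{b(\lambda)+i\vartheta}$ with $b$ real, the chain rule gives
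\[
2G_{\bar z}=|G|\big((b'+1)kZ+(b'-1)\bar Z\big).
\]
We have $b'=1/a$ for $G_1$ and $b'=a$ for $G_2$. Consequently,
\[
2(G_1)_{\bar z}=|G_1|(a^{-1}-1)(Z+\bar Z)\in\mathbb R,\qquad2(G_2)_{\bar z}=|G_2|(1-a)(Z-\bar Z)\in i\mathbb R.
\]
Viewed as planar vector fields, $\bar G_1$ is thus curl-free and $\bar G_2$ is divergence-free. Both properties extend across the isolated zeros, since the fields are locally bounded. Hence $\bar G_1=\nabla u_0$ for some $u_0\in C^1(D)$. For $u=u_0(z)+x_3$, the field $A_p(\nabla u)=(\bar G_2,(1+m^2)^{(p-2)/2})$ does not depend on $x_3$ and is divergence-free. The stated bounds follow from $|\nabla u|^2=1+m^2$ and \eqref{Phi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boundary}]
By \eqref{coord} and Lemma \ref{lem:pharm}, $\nabla u_0\in L^r(D)$ for every finite $r$. So $u$ belongs to $W^{1,p}(\Omega)\cap C(\overline\Omega)$. We take $g=u|_{\partial\Omega}$, $f=0$ and $h=\epsilon$. The upper bound is \eqref{classical}.

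Testing \eqref{erroreq} with $\min\{v,0\}$ shows that $v\ge0$. Moreover, \eqref{energy} and $w\le|\bs|^{2-q}=|\nabla u|^{p-2}$ give
\begin{equation}\label{wbounds}
\int_\Omega N(\bs,\bd)\lesssim\epsilon^2,\qquad w\le1,\qquad w\lesssim t^{-3}\ \text{ if }|s|\ge1.
\end{equation}
With $M>0$ to be chosen, let
\[
T=|\log\epsilon|,\qquad\theta=\epsilon T^{-M},\qquad r=\epsilon T^M,\qquad y=\log\frac\epsilon{v+\theta}.
\]
We take $\epsilon$ small depending on $M$. The constants in Steps 1--3 depend on neither $\epsilon$ nor $M$.

\smallskip\noindent{\it Step 1.} A logarithmic estimate in the manner of Moser \cite{Mo}. Fix $t_*\ge2$ so that $t\ge t_*$ implies $|z|\le r_0$. Let $I=(-r_0,r_0)$, take $\eta_0\in C_c^\infty(-2r_0,2r_0)$ with $\eta_0\ge0$ and $\eta_0=1$ on $I$, and set
\[
\eta=\min\{1,(3-2|s|)_+\}\,\big(\min\{t,T\}^{1/2}-t_*^{1/2}\big)_+\,\eta_0(x_3).
\]
By \eqref{coord} and \eqref{change}, the planar sets $\{j\le t\le j+1\}$ have exponentially decaying areas, and the integrals of $|\nabla\zeta|^2$ over them are bounded. Since $p<2$, H\"older's inequality gives $\nabla\zeta\in L^p(D)$. The bounded function $\eta$ vanishes near each point of $\partial\Omega$ outside the line $z=0$. Thus $\eta\in W_0^{1,p}(\Omega)$. Differentiating its three factors and using \eqref{change} and \eqref{wbounds}, we find
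\[
\int_\Omega w|\nabla\eta|^2\lesssim\int_2^\infty t^{-2}\dd t+\int_2^Tt^{-1}\dd t+\int_Dt\dd x_1\mathrm dx_2\lesssim\log T.
\]
We test \eqref{erroreq} with $\eta^2/(v+\theta)\in W_0^{1,p}(\Omega)$. By \eqref{ohm},
\[
\int_\Omega\eta^2e^y+\int_\Omega\eta^2w|\nabla y|^2\lesssim\int_\Omega\eta\,w\,|\nabla y||\nabla\eta|,
\]
and Young's inequality yields
\begin{equation}\label{moser}
\int_\Omega\eta^2e^y+\int_\Omega\eta^2w|\nabla y|^2\lesssim\log T.
\end{equation}

\noindent{\it Step 2.} A chain of disks. Let $z_j=X_\mu^{-1}(ie^{-j\tau})$ and $D_j=\{|z-z_j|<\kappa|z_j|\}$. By \eqref{qs}, we can fix first $\kappa\in(0,\frac12]$ and then $\tau>0$ so small that
\[
|X_\mu(z)-ie^{-j\tau}|\le\tfrac14e^{-j\tau}\ \text{ on }D_j,\qquad|z_{j+1}-z_j|\le\tfrac\kappa4|z_j|.
\]
Fix $j_0\ge1$ so that $D_j\subset D$ and $t\ge4t_*$ on $D_j$ for all $j\ge j_0$. On these disks $|s|\le\frac12$ and $|t-t_0-j\tau|\le\frac12$, so they have bounded overlap. Consecutive disks have comparable radii and share a fixed fraction of their area. Also by \eqref{qs},
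\[
|z_l|\le C_Ke^{-(l-j)\tau/K}|z_j|,\qquad l\ge j.
\]
Let $n$ be the first index $n\ge j_0$ with $|z_n|\le r$. For small $\epsilon$ we have $n>j_0$ and, since $r\ge\epsilon$,
\[
|z_n|\simeq r,\qquad n\lesssim T,\qquad\sum_{j=j_0}^n|z_j|^{-1}\lesssim r^{-1}.
\]
In particular, $\eta^2\gtrsim j$ on the cylinder $Q_j=D_j\times I\subset\Omega$ for $j_0\le j\le n$.

\smallskip\noindent{\it Step 3.} Propagation along the chain. On $Q_j$ we have $|\bs|\le c$. Thus $w\gtrsim1$ where $|\bd|\le1$. Where $|\bd|>1$, \eqref{ohm} gives $|\nabla v|\le|\bd||\nabla v|\lesssim N(\bs,\bd)$. In both cases,
\[
|\nabla y|\lesssim w^{1/2}|\nabla y|+\theta^{-1}N(\bs,\bd)\qquad\text{on }Q_j.
\]
Let $y_j=\avg_{Q_j}y$. We apply the planar Poincar\'e inequality on each slice $D_j\times\{x_3\}$, and then the Cauchy--Schwarz inequality, \eqref{wbounds} and \eqref{moser}:
\begin{align*}
|y_n-y_{j_0}|&\lesssim\sum_{j=j_0}^n|z_j|^{-1}\int_{Q_j}|\nabla y|\lesssim\sum_{j=j_0}^nj^{-\frac12}\Big(\int_{Q_j}\eta^2w|\nabla y|^2\Big)^{\frac12}+\frac{\epsilon^2}{\theta r}\\
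&\lesssim(\log n)^{\frac12}(\log T)^{\frac12}+1\lesssim\log T.
\end{align*}
By \eqref{moser}, we also have $y_{j_0}\le\avg_{Q_{j_0}}e^y\lesssim\log T$. Therefore $y_n\le c_*\log T$, with $c_*$ independent of $M$. We now choose $M=c_*+1$. Jensen's inequality gives
\[
\avg_{Q_n}(v+\theta)\ge\epsilon e^{-y_n}\ge T\theta,
\]
so that $\avg_{Q_n}v\ge\theta$ once $T\ge2$.

\smallskip\noindent{\it Step 4.} The lower bound. The box $Q=(-2r,2r)\times(0,2r)\times I\subset\Omega$ contains $Q_n$ and has comparable volume. Since $v\ge0$ and $v$ vanishes on the face $x_2=0$,
\[
\avg_Q|\nabla v|\gtrsim\theta/r=T^{-2M}.
\]
Let $S=(\avg_Q|\bs|^q)^{1/q}$ and $E=(\avg_Q|\bd|^q)^{1/q}$. Lemma \ref{lem:pharm} and \eqref{coord} give $S\lesssim T^c$. By \eqref{ohm} and H\"older's inequality, $\avg_Q|\nabla v|\lesssim(S+E)^{q-2}E$. Hence $E\gtrsim T^{-c}$, with a larger $c$. Finally, $|Q|\gtrsim\epsilon^2$, and so $\|\bd\|_q\ge|Q|^{1/q}E\gtrsim\epsilon^{2/q}T^{-c}$.
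\end{proof}

\end{document}
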